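\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Degree--Diameter--Information Freshness Tradeoff in Vertex-Transitive Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study push-style gossip on connected vertex-transitive networks with $n$ nodes, degree $d$ and diameter $D$, where each node splits its gossip rate equally among its neighbors. Let $m_*\le D$ be the least $m$ such that a ball of radius $m$ contains at least $n/m$ nodes. The version age is known to be $O(d\,m_*)$, and without symmetry the factor $d$ is necessary. We show that, for $d\ge16$, the version age of every such vertex-transitive network is $\Omega(m_*)$ and $O(m_*K\log^2 d/\log\log d)$, where $K=\log(2\log n/\log d)\le\log\log n$. If the network is also edge-transitive, the upper bound improves to $O(m_*K\log d)$. For every $d\ge16$, we give arbitrarily large vertex-transitive networks with version age $\Omega(D\log^2d/\log\log d)$. Thus, our general upper bound cannot be improved by more than the factor $K$, which is bounded when $d$ is a fixed power of $n$. Finally, for $d\ge3$, we show that the version age is always $O(\log d+\sqrt{n\log d/d})$, and that a ring of cliques attains this order whenever $n/(d-1)$ is an integer that is at least $3$.
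\end{abstract}

\section{Introduction}\label{sec:intro}
Sensor fields, vehicle fleets and other decentralized systems have to track a changing process even though few of their nodes hear from it directly. The nodes relay what they know to their neighbors, so the freshness of their information depends on the topology. A designer would like to predict this freshness from simple parameters, such as the number of neighbors of a node and the number of hops across the network.

Freshness is commonly measured by the age of information \cite{kaul}. For gossip, a convenient variant is the version age, which counts the source updates that a node has yet to catch up with. \cite{yates} derives a recursion for the average version age of sets of nodes, and shows that the fully-connected network has age $\Theta(\log n)$. \cite{buyukates} proves a bound of $O(\sqrt n)$ for the ring. \cite{su} combines the recursion with edge-isoperimetric inequalities, and bounds the age of grids, generalized rings and hypercubes. Its bounds are $O(\log d+\sqrt{n/d})$ for the generalized ring of degree $d$, and $O(\log n\log\log n)$ for the hypercube. All of these networks are vertex-transitive, i.e., they look the same from every node. The discussion in \cite[Section~7]{su} compares them through their degrees and diameters. This raises the question of how far such bounds extend to all vertex-transitive networks with the same parameters.

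The closest answer is in \cite{mm}, which identifies the age with a first passage time. Let $B_m$ be the ball of radius $m$ around a node, and let
\begin{align}
m_*=\min\{m\ge1: m|B_m|\ge n\}. \label{eq:mstar}
\end{align}
This radius is at most the diameter $D$. \cite{mm} shows that the age is $\Theta(m_*)$ when the degree is bounded, and $O(d\,m_*)$ for maximum degree $d$. It also shows that the factor $d$ is needed at the root of a regular tree, and it improves the hypercube bound to $O(\log n)$. The factor $d$ is costly for networks of intermediate connectivity, whose degrees grow with $n$.

The literature on rumor spreading gives related bounds. \cite{feige} bounds the broadcast time by $O(d(D+\log n))$. \cite{es} proves stronger bounds for particular families of Cayley graphs. \cite{ss} uses vertex expansion to treat all vertex-transitive graphs, and \cite{giakkoupis} finds the optimal general bound in terms of vertex expansion. A vertex-transitive graph has vertex expansion $\Omega(1/D)$ \cite{bs}, and bounds for synchronous rounds carry over to Poisson clocks \cite{gnw}. Together, these results give an age of $O(D\log n\log d)$. For a network whose degree and diameter are both of order $\log n$, as in the hypercube, none of these general bounds is better than $O(\log^2n)$.

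In this paper, we determine the worst-case cost of a large degree up to the factor
\begin{align}
K=\log\frac{2\log n}{\log d}, \label{eq:K}
\end{align}
which lies between $\log2$ and $\log\log n$ for $d\ge16$. For connected vertex-transitive networks with equal rates on all links, we prove the following results.
\begin{enumerate}
\item For $d\ge16$, the version age is $\Omega(m_*)$ and $O(m_*K\log^2d/\log\log d)$. It is $O(m_*K\log d)$ if the network is also edge-transitive (Theorem~\ref{thm:main}). The general bound improves on $O(D\log n\log d)$ whenever $d\to\infty$, and on $O(d\,m_*)$ whenever $d\ge(\log\log n)^{1+\epsilon}$ for a fixed $\epsilon>0$. For degree and diameter $O(\log n)$, it gives $O(\log n\,(\log\log n)^3)$.
\item For every $d\ge16$, there are arbitrarily large networks, the clique-connected cycles, whose version age is $\Omega(D\log^2d/\log\log d)$ (Theorem~\ref{thm:ccc}). Hence, at most the factor $K$ can be removed from the general bound. We do not know whether it can be removed.
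\item For $d\ge3$, the version age is $O(\log d+\sqrt{n\log d/d})$. A ring of cliques attains this order whenever $n/(d-1)$ is an integer that is at least $3$ (Theorem~\ref{thm:ring}). Thus, the generalized ring bound of \cite{su} extends to all of these networks once its square-root term is multiplied by $\sqrt{\log d}$, and no smaller order of correction suffices.
\end{enumerate}

The proof of the first result does not use expansion. We follow the spread of one update, and stop it at a time when its exponential growth slows down. Suppose that updates usually took a long time to travel between the two ends of some short path. Then the rare copies of this path that happen to be fast would join regions that are otherwise far apart, and the growth would not have slowed down. We make this precise by double counting. The argument is in the spirit of the two-arm estimates of percolation theory \cite{akn,hutchcroft}, and the device of waiting until growth stalls also appears in \cite{giakkoupis}. Our variance estimate adapts a martingale argument of \cite{aldous}. That cliques can slow down a rumor by a logarithmic factor is known from \cite{ss}.

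\section{System Model and Version Age}\label{sec:model}
The gossip network is a finite, connected, simple, undirected graph with node set $\mathcal N$, where $|\mathcal N|=n$. Throughout the paper it is vertex-transitive, i.e., any node can be mapped to any other node by an automorphism. It is edge-transitive if the same holds for edges. We write $d\ge2$ for its degree and $D$ for its diameter. We fix a node $o$, and let $B_m$ be the set of nodes within $m$ hops of $o$. The set of edges with exactly one end in $S\subseteq\mathcal N$ is $E(S)$.

A source produces new versions at rate $\lambda_e$, and sends its current version to each node at rate $\lambda/n$. Each node sends its version to each of its neighbors at rate $\lambda/d$. These are independent Poisson processes, and a node keeps the newest version that it has seen. Let $X_i(t)$ be the number of versions by which node $i$ lags the source. For nonempty $S$, let $v_S=\lim_{t\to\infty}\E[\min_{i\in S}X_i(t)]$. By symmetry, all single nodes have the same version age, which we call $v_1$. All ages are proportional to $\lambda_e/\lambda$, so we set $\lambda_e=\lambda=1$. The recursion of \cite{yates} then reads
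\begin{align}
v_S=\frac{1+\sum_{i\notin S}\lambda_i(S)v_{S\cup\{i\}}}{\frac{|S|}{n}+\sum_{i\notin S}\lambda_i(S)}, \label{eq:yates}
\end{align}
where $\lambda_i(S)$ is the number of neighbors of $i$ in $S$, divided by $d$. Logarithms are natural. The constant $C$, which may change from line to line, and the constants in asymptotic notation are absolute unless stated otherwise.

\paragraph{Description of the Clique-Connected Cycles:}
For integers $q\ge2$ and $\ell\ge3$, the nodes are the pairs $(x,i)$ with $x\in\mathbb Z_q^{\ell}$ and $i\in\mathbb Z_\ell$. Node $(x,i)$ is adjacent to $(x,i\pm1)$, and to each $(x',i)$ such that $x'$ differs from $x$ in coordinate $i$ only. Thus, $n=\ell q^\ell$ and $d=q+1$. The nodes split into cliques of size $q$, and every node has two neighbors outside its clique. Translations of $x$, and simultaneous cyclic shifts of $i$ and of the coordinates of $x$, show that the network is vertex-transitive. One trip around $\mathbb Z_\ell$ sets all coordinates of $x$ in at most $2\ell$ hops, so $D\le3\ell$. The case $q=2$ gives the cube-connected cycles of \cite{pv}.

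\paragraph{Description of the Ring of Cliques:}
For integers $q\ge2$ and $\ell\ge3$, the nodes are the pairs $(x,i)\in\mathbb Z_q\times\mathbb Z_\ell$. Node $(x,i)$ is adjacent to $(x,i\pm1)$ and to all other nodes $(x',i)$. Here, $n=\ell q$ and $d=q+1$.

\section{Passage Times and Upper/Lower Bounds}\label{sec:bounds}
In this section, we recall the percolation form of the version age and record the bounds that follow directly from it. Give the edges independent exponential weights $\omega_e$ of mean $d$. The passage time $T(x,y)$ is the least total weight of a path from $x$ to $y$. Define
\begin{align}
S_t(x)=\{y:T(x,y)\le t\},\qquad S_t=S_t(o),\qquad Z(t)=\E|S_t|.
\end{align}
For any nonempty set $S$, memorylessness shows that $\bigcup_{x\in S}S_t(x)$ is a Markov chain that starts at $S$. From state $U$, it adds node $i\notin U$ at rate $\lambda_i(U)$, so its total jump rate is $|E(U)|/d$. Let $\tau_N$ be the first time at which $|S_t|=N$. Finally, give the nodes exponential variables $\sigma_y$ of mean $n$, independent of each other and of the weights, and let
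\begin{align}
A=\min_{y\in\mathcal N}\{T(o,y)+\sigma_y\}.
\end{align}
The identity in the next lemma is due to \cite{mm}.

\begin{lemma}\label{lem:rep}
We have $v_1=\E A$. Moreover, for $m\ge0$, $1\le N\le n$, $t\ge0$ and $U\subseteq\mathcal N$,
\begin{align}
v_1&\le\max_{y\in B_m}\E T(o,y)+\frac{n}{|B_m|}, & v_1&\le\E\tau_N+\frac nN, \label{eq:ub}\\
\Prb(A\le t)&\le\frac1n\int_0^tZ(u)\,du, & \Prb(A\le t)&\le\frac{t|U|}{n}+\Prb(S_t\not\subseteq U). \label{eq:lb}
\end{align}
\end{lemma}

\begin{Proof}
Let $A_S=\min_{x\in S,\,y\in\mathcal N}\{T(x,y)+\sigma_y\}$. Condition on the smallest of the variables $\omega_e$, $e\in E(S)$, and $\sigma_y$, $y\in S$. By memorylessness, $\E A_S$ satisfies \eqref{eq:yates}. That recursion has a unique solution, by downward induction on $|S|$. Hence, $v_1=\E A$.

For \eqref{eq:ub}, choose the node $y$ with the smallest $\sigma_y$ in $B_m$, or in $S_{\tau_N}$, respectively, and use the independence of the $\sigma_y$ from the weights. For the first bound in \eqref{eq:lb}, sum
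$\Prb(T(o,y)+\sigma_y\le t)\le\frac1n\E(t-T(o,y))_+$ over $y$. For the second, note that $A\le t$ and $S_t\subseteq U$ force $\sigma_y\le t$ for some $y\in U$.
\end{Proof}

We will use \eqref{eq:lb} together with the fact that $\Prb(A\le t)\le\frac12$ implies $v_1\ge\frac t2$. The second bound in the next lemma is a small modification of the path counting argument in \cite{mm}.

\begin{lemma}\label{lem:lower}
We have $v_1\ge\frac12\log(1+\frac n2)$ and $v_1\ge\frac{m_*}{40}$.
\end{lemma}

\begin{Proof}
Since $|E(S)|/d\le|S|$, we have $Z'\le Z$, and hence $Z(t)\le e^t$. By \eqref{eq:lb}, $\Prb(A\le t)\le(e^t-1)/n$. This gives the first bound, and also the second when $m_*=1$.

For $m=m_*\ge2$, take $U=B_{m-1}$ and $t=m/20$. By \eqref{eq:mstar}, $|U|<n/(m-1)\le2n/m$. If $S_t\not\subseteq U$, then some self-avoiding path with $m$ edges from $o$ has weight at most $t$. There are at most $d^m$ such paths, and each has weight at most $t$ with probability at most $(t/d)^m/m!$. Thus, $\Prb(A\le t)\le\frac1{10}+(e/20)^m<\frac12$.
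\end{Proof}

\section{Version Age in a General Vertex-Transitive Network}\label{sec:main}
In this section, we bound the mean passage time between any two nodes, and then apply \eqref{eq:ub}. To locate a time at which the growth of $S_t$ slows down, we define, for $\rho>0$,
\begin{align}
\Phi(\rho)=\max_{t\ge0}\{\log Z(t)-\rho t\},
\end{align}
and let $t_\rho$ be the smallest maximizer. It exists because $Z$ is smooth and $1=Z(0)\le Z(t)\le n$. The definition gives
\begin{align}
0\le\Phi(\rho)\le\log n,\qquad \rho t_\rho\le\log n,\qquad Z(u)\le e^{\Phi(\rho)+\rho u}\quad\text{for all }u\ge0, \label{eq:envelope}
\end{align}
with equality in the last bound at $u=t_\rho$. We first show that, at time $t_\rho$, the random size $|S_t|$ is comparable to its mean with constant probability.

\begin{lemma}\label{lem:var}
If $\Phi(\rho)>0$ and $t=t_\rho$, then $\mathrm{Var}|S_t|\le Z(t)^2$. Consequently, for any nodes $x,y$,
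\begin{align}
\Prb\left(|S_t(x)|\ge\tfrac12Z(t)\text{ and }|S_t(y)|\ge\tfrac12Z(t)\right)\ge\frac1{64}. \label{eq:bothbig}
\end{align}
\end{lemma}

\begin{Proof}
Let $L$ be the generator of the set-valued chain, let $f(S)=|S|$, and let
\begin{align}
F_u(S)=(e^{uL}f)(S)=\E\Big|\bigcup_{x\in S}S_u(x)\Big|.
\end{align}
Write $\Delta_iF(S)=F(S\cup\{i\})-F(S)$. By vertex-transitivity,
$0\le\Delta_iF_u(S)\le\E|S_u(i)|=Z(u)$. Differentiating $u\mapsto\E[F_{t-u}(S_u)^2]$ and integrating over $[0,t]$ gives
\begin{align}
\mathrm{Var}|S_t|&=\int_0^t\E\sum_{i\notin S_u}\lambda_i(S_u)\big(\Delta_iF_{t-u}(S_u)\big)^2\,du\\
&\le\int_0^tZ(t-u)\,\E\big[(LF_{t-u})(S_u)\big]\,du=Z'(t)\int_0^tZ(u)\,du.
\end{align}
The last step uses $e^{uL}Le^{(t-u)L}=Le^{tL}$. Since $\Phi(\rho)>0$, the maximizer $t$ is positive, so $Z'(t)=\rho Z(t)$. By \eqref{eq:envelope}, $\int_0^tZ(u)\,du\le Z(t)/\rho$. This proves the variance bound.

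The Paley--Zygmund inequality now gives $\Prb(|S_t(x)|\ge\frac12Z(t))\ge\frac18$ for every $x$. The two events in \eqref{eq:bothbig} are decreasing in the independent weights. By Harris's inequality \cite{harris}, the probability of their intersection is at least the product of their probabilities.
\end{Proof}

The next lemma is the main step. It bounds the mean passage time between the ends of a path that has many disjoint copies in the network.

\begin{lemma}\label{lem:key}
Let $\rho\ge1/d$ and $\Phi(\rho)>0$. Let $\gamma$ be a self-avoiding path with $j\ge1$ edges from $x$ to $y$. Suppose that $\gamma$ has at least $\mu n$ pairwise edge-disjoint images under automorphisms, where
\begin{align}
512\,(275\,d\rho)^j\le\mu\,e^{\Phi(\rho)}. \label{eq:cond}
\end{align}
Then $\E T(x,y)\le512\,t_\rho+256\,j/\rho$.
\end{lemma}

\begin{Proof}
Write $t=t_\rho$, $\Phi=\Phi(\rho)$, $s=2j/\rho$ and $R=4t+s$. Let $\mathcal F$ be the family of edge-disjoint images. For each $P\in\mathcal F$, fix an automorphism that maps $\gamma$ to $P$, and let $x_P,y_P$ be the images of $x,y$.

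Call $P$ \emph{active} if $\omega_e\in[1/\rho,2/\rho]$ for every edge $e$ of $P$. An active path has total weight at most $s$. With $z=1/(d\rho)\le1$, we have
\begin{align}
\Prb(P\text{ is active})=\big(e^{-z}(1-e^{-z})\big)^j\ge(5d\rho)^{-j}.
\end{align}
Let $\omega'$ be an independent copy of $\omega$. Let $T_P$ be the passage time for the weights that equal $\omega'$ on the edges of $P$ and $\omega$ elsewhere. Then $T_P$ has the law of $T$, and is independent of the event that $P$ is active. We say that $P$ \emph{serves} an ordered pair of nodes $(a,b)$ if $P$ is active and
\begin{align}
T_P(a,x_P)\le t,\qquad T_P(b,y_P)\le t,\qquad T_P(x_P,y_P)>R. \label{eq:serve}
\end{align}
Let $W$ be the number of triples $(P,a,b)$ such that $P$ serves $(a,b)$. By independence and symmetry,
\begin{align}
\E W\ge\mu n\,(5d\rho)^{-j}\,\E\Big[|S_t(x)|\,|S_t(y)|\,\mathbb I\big(T(x,y)>R\big)\Big]. \label{eq:Wlow}
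\end{align}

Next, we bound the number of paths that serve a given pair $(a,b)$. Fix a path $\pi$ from $a$ to $b$ whose $\omega$-weight is $T(a,b)$, and suppose that $P$ serves $(a,b)$. Follow a $T_P$-shortest path from $a$ to $x_P$ until it first meets a node of $P$. This part uses no edge of $P$, so its $\omega$-weight is at most $t$. The same holds for $b$. Since $P$ is active,
\begin{align}
T(a,b)\le2t+s,\qquad T(a,w)\le t+s,\qquad T(w,b)\le t+s \label{eq:near}
\end{align}
for every node $w$ of $P$. If $\pi$ used no edge of $P$, then $T_P(a,b)\le T(a,b)\le2t+s$. The triangle inequality would give $T_P(x_P,y_P)\le R$, contrary to \eqref{eq:serve}. Therefore, $\pi$ contains an edge $e_P$ of $P$.

Lay $\pi$ out on the interval $[0,T(a,b)]$, so that its node $w$ is at position $T(a,w)=T(a,b)-T(w,b)$. By \eqref{eq:near}, the edge $e_P$ lies inside $[T(a,b)-t-s,\;t+s]$. Its length is at least $1/\rho$, and different members of $\mathcal F$ give different edges. Hence, at most $\rho\,(2t+2s-T(a,b))_+$ paths serve $(a,b)$. Summing over all pairs and using \eqref{eq:envelope},
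\begin{align}
\E W\le n\rho\int_0^{2t+2s}Z(u)\,du\le n\,e^{\Phi+2\rho t+2\rho s}=n\,Z(t)^2e^{4j-\Phi}. \label{eq:Wup}
\end{align}

Since $5e^4<275$, combining \eqref{eq:cond}, \eqref{eq:Wlow} and \eqref{eq:Wup} yields
\begin{align}
\E\Big[|S_t(x)|\,|S_t(y)|\,\mathbb I\big(T(x,y)>R\big)\Big]\le\frac{Z(t)^2}{512}.
\end{align}
So the event in \eqref{eq:bothbig} and the event $\{T(x,y)>R\}$ occur together with probability at most $\frac1{128}$. By Lemma~\ref{lem:var}, $\Prb(T(x,y)\le R)\ge\frac1{64}-\frac1{128}=\frac1{128}$.

Finally, the chain $S_u(x)$ always contains $x$, and a larger starting set can only reach $y$ sooner. By the Markov property at the times $R,2R,\ldots$, we get $\Prb(T(x,y)>iR)\le(127/128)^i$ for all integers $i\ge0$. Thus, $\E T(x,y)\le128R$, as claimed.
\end{Proof}

We now choose $\rho$. The choice has to meet two requirements: \eqref{eq:cond} must hold at least for a single edge, and $t_\rho$ must be small compared with the number of hops that \eqref{eq:cond} allows.

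\begin{lemma}\label{lem:passage}
Let $d\ge16$. Put $\rho_1=10^{-7}$ if the network is edge-transitive, and $\rho_1=10^{-7}\frac{\log\log d}{\log d}$ otherwise. If $x$ and $y$ are $r$ hops apart, then
\begin{align}
\E T(x,y)\le\frac{C}{\rho_1}\,\big(rK\log d+\log n\big). \label{eq:passage}
\end{align}
\end{lemma}

\begin{Proof}
If $\rho_1<2/d$, then $\E T(x,y)\le rd\le2r/\rho_1$, which suffices. We therefore assume that $\rho_1\ge2/d$. In particular, $d\ge2\cdot10^7$.

First, we bound $\Phi$ from below. A set $S$ of size $a\le d/2$ has $|E(S)|\ge a(d-a+1)\ge ad/2$. Hence, the mean time until $|S_t|>d/2$ is at most $\sum_{1\le a\le d/2}2/a\le4\log d$. Markov's inequality gives $Z(8\log d)\ge d/4$. For $0<\rho\le\rho_1$, it follows that
\begin{align}
\Phi(\rho)\ge\log\frac d4-8\rho\log d\ge\frac12\log d. \label{eq:Philow}
\end{align}

The function $\Phi$ is a maximum of affine functions, so it is convex and locally Lipschitz. Wherever it is differentiable, $\Phi'(\rho)=-t_\rho$. By \eqref{eq:envelope} and \eqref{eq:Philow},
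\begin{align}
\int_{\rho_1/2}^{\rho_1}\frac{t_\rho}{\Phi(\rho)}\,d\rho=\log\frac{\Phi(\rho_1/2)}{\Phi(\rho_1)}\le K. \label{eq:average}
\end{align}
We can therefore fix $\rho\in[\rho_1/2,\rho_1]$ such that $t_\rho\le2K\Phi/\rho_1$, where $\Phi=\Phi(\rho)$. Note that $\rho\ge1/d$. Let
\begin{align}
J=\max\left\{1,\left\lfloor\frac{\Phi}{\log d}\right\rfloor\right\},\qquad\text{so that}\qquad\frac{\Phi}{2\log d}\le J\le\log n.
\end{align}

Next, we check that Lemma~\ref{lem:key} applies to every self-avoiding path $\gamma$ with $1\le j\le J$ edges. Take a maximal family $\mathcal F$ of pairwise node-disjoint images of $\gamma$. Every image of $\gamma$ meets one of the $(j+1)|\mathcal F|$ nodes covered by $\mathcal F$. A uniformly random automorphism sends each node to a uniformly random node, so a union bound gives $1\le(j+1)^2|\mathcal F|/n$. Hence, we may always take $\mu=4^{-j}$, and \eqref{eq:cond} follows from
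\begin{align}
(10^6d\rho)^j\le e^\Phi. \label{eq:cond2}
\end{align}
If $\Phi\ge\log d$, then \eqref{eq:cond2} holds because $(10^6d\rho)^j\le d^J\le e^\Phi$. If $\Phi<\log d$, then $j=1$, and there are two cases. In an edge-transitive network, all $nd/2$ edges are images of $\gamma$. We take $\mu=d/2$, and \eqref{eq:cond} holds because $\rho\le10^{-7}$. In any other network, $8\rho\log d\le\frac12\log\log d$, and the first inequality in \eqref{eq:Philow} gives
\begin{align}
e^\Phi\ge\frac{d}{4\sqrt{\log d}}\ge\frac{d\log\log d}{10\log d}\ge10^6d\rho,
\end{align}
which is \eqref{eq:cond2}.

Thus, any two nodes within $J$ hops have mean passage time at most $M=512t_\rho+256J/\rho$. By \eqref{eq:envelope} and the choice of $\rho$,
\begin{align}
M\le\frac{1536\log n}{\rho_1},\qquad\frac MJ\le\frac{2048K\log d+512}{\rho_1}.
\end{align}
Cut a shortest path from $x$ to $y$ into $\lceil r/J\rceil$ pieces of at most $J$ hops each. The triangle inequality gives $\E T(x,y)\le rM/J+M$, which proves \eqref{eq:passage}.
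\end{Proof}

Our first main result follows.

\begin{theorem}\label{thm:main}
In every connected vertex-transitive network of degree $d\ge16$,
\begin{align}
\frac{m_*}{40}\le v_1\le C\,m_*\,\frac{\log^2d}{\log\log d}\,\log\frac{2\log n}{\log d}. \label{eq:main}
\end{align}
If the network is also edge-transitive, then $v_1\le C\,m_*\log d\cdot\log\frac{2\log n}{\log d}$. Both upper bounds remain true with $D$ in place of $m_*$.
\end{theorem}

\begin{Proof}
The lower bound is in Lemma~\ref{lem:lower}. By \eqref{eq:mstar}, $n/|B_{m_*}|\le m_*$. Also,
$n\le m_*|B_{m_*}|\le2^{m_*}(d+1)^{m_*}\le d^{2m_*}$, so $\log n\le2m_*\log d$. Using \eqref{eq:ub} with $m=m_*$, and then Lemma~\ref{lem:passage},
\begin{align}
v_1\le\frac{C}{\rho_1}\big(m_*K\log d+2m_*\log d\big)+m_*.
\end{align}
Since $K\ge\log2$, substituting the value of $\rho_1$ gives the upper bounds. The last statement follows from $m_*\le D$.
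\end{Proof}

\section{Version Age in Clique-Connected Cycles}\label{sec:ccc}
In this section, we show that the factor $\log^2d/\log\log d$ in \eqref{eq:main} is necessary. An update that enters a large clique rarely leaves it before it has reached many of the members. The next lemma measures this delay with a concave potential.

\begin{lemma}\label{lem:clique}
Suppose that the nodes are partitioned into cliques of size $q\ge2$, and that every node has exactly $\kappa\ge1$ neighbors outside its clique. For a clique $Q$ of the partition, let $\delta(Q)$ be the least number of inter-clique edges on a path from $o$ to $Q$. For $0<\alpha\le1$ and $\beta\ge1$, let
\begin{align}
\Psi(S)=\sum_Q\beta^{\delta(Q)}|S\cap Q|^\alpha.
\end{align}
Then $\E\Psi(S_t)\le\exp\big((\alpha+\kappa\beta q^{-\alpha})t\big)$.
\end{lemma}

\begin{Proof}
We attribute each jump of the chain to the clique of the sending node. Let $a=|S\cap Q|\ge1$, and note that $d=q-1+\kappa\ge q$. Jumps along edges inside $Q$ have total rate at most $a$. By concavity, each of them raises $\Psi$ by at most $\beta^{\delta(Q)}\alpha a^{\alpha-1}$. Jumps from $Q$ to other cliques have total rate at most $\kappa a/q\le\kappa(a/q)^\alpha$. Each of them raises $\Psi$ by at most $\beta^{\delta(Q)+1}$, since $(b+1)^\alpha-b^\alpha\le1$ for all $b\ge0$. Summing over $Q$ gives $L\Psi\le(\alpha+\kappa\beta q^{-\alpha})\Psi$. The claim follows from $\Psi(S_0)=1$ and Gr\"onwall's inequality.
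\end{Proof}

We now prove our second main result.

\begin{theorem}\label{thm:ccc}
For $q\ge15$ and $\ell\ge3$, the clique-connected cycles, which have degree $d=q+1$, satisfy
\begin{align}
v_1\ge\frac{(\ell-2)\log^2q}{2(\log\log q+2)}=\Omega\left(D\,\frac{\log^2d}{\log\log d}\right).
\end{align}
In particular, $v_1=\Omega(m_*\log^2d/\log\log d)$.
\end{theorem}

\begin{Proof}
Apply Lemma~\ref{lem:clique} with $\kappa=2$, $\beta=1$ and $\alpha=\log\log q/\log q$. Each clique that meets $S$ contributes at least $1$ to $\Psi(S)$, so $|S|\le q\Psi(S)$. Hence,
\begin{align}
Z(t)\le q\,e^{\rho t},\qquad\text{where}\qquad\rho=\frac{\log\log q+2}{\log q}.
\end{align}
Take $t=(\ell-2)\log q/\rho$. By \eqref{eq:lb},
\begin{align}
\Prb(A\le t)\le\frac{q\,e^{\rho t}}{\rho n}=\frac{1}{\rho\ell q}\le\frac{\log q}{6q}<\frac12.
\end{align}
Thus, $v_1\ge t/2$. The remaining statements follow from $\ell-2\ge\ell/3\ge D/9\ge m_*/9$.
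\end{Proof}

\section{Version Age in a Ring of Cliques}\label{sec:ring}
In this section, only the size and the degree are given, and we show that the ring of cliques has the largest possible order of version age. We use Mader's theorem \cite{mader}: in a finite connected vertex-transitive graph of degree $d$, $|E(S)|\ge d$ for every nonempty proper subset $S$ of the nodes. Inserting this bound into \eqref{eq:yates} for each set separately, as in the method of \cite{su}, gives only $O(\sqrt n)$. We gain by observing that nested sets of similar sizes cannot both have few incoming edges.

\begin{lemma}\label{lem:chain}
For $1\le N\le n$, we have $\E\tau_N\le\left(1+\frac{2(N-1)}{d}\right)(9+8\log d)$.
\end{lemma}

\begin{Proof}
Let $U_1\subset U_2\subset\cdots$ be the successive states of $S_t$, where $|U_a|=a$, and let $e_a=|E(U_a)|$. Then $\E\tau_N=\E\sum_{a<N}d/e_a$. For $a<b$, each edge that leaves $U_b\setminus U_a$ belongs to $E(U_a)$ or to $E(U_b)$. If $b-a\le d/2$, this gives
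\begin{align}
e_a+e_b\ge(b-a)\big(d-(b-a)+1\big)\ge\frac{(b-a)d}{2}. \label{eq:nested}
\end{align}
Split $\{1,\ldots,N-1\}$ into at most $1+2(N-1)/d$ blocks, each with at most $\lceil d/2\rceil$ consecutive indices. In a given block, let $a_0$ minimize $e_a$. Mader's theorem gives $d/e_{a_0}\le1$. For every other $a$ in the block, \eqref{eq:nested} gives $2e_a\ge|a-a_0|d/2$, i.e., $d/e_a\le4/|a-a_0|$. Hence, the block contributes at most $1+8(1+\log d)$ to the sum.
\end{Proof}

This leads to our third main result.

\begin{theorem}\label{thm:ring}
Every connected vertex-transitive network of degree $d\ge3$ satisfies
\begin{align}
v_1=O\left(\log d+\sqrt{\frac{n\log d}{d}}\right). \label{eq:ring}
\end{align}
For all $q\ge2$ and $\ell\ge3$, the ring of cliques, with $d=q+1$ and $n=\ell q$, satisfies $v_1=\Theta(\log d+\sqrt{n\log d/d})$.
\end{theorem}

\begin{Proof}
Take $N=\lceil\sqrt{nd/\log d}\,\rceil$, which is at most $n$. Then \eqref{eq:ring} follows from Lemma~\ref{lem:chain} and the second bound in \eqref{eq:ub}.

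For the ring of cliques, Lemma~\ref{lem:lower} gives $v_1\ge\frac12\log q$. It remains to show that $v_1=\Omega(\sqrt{\ell\log q})$. This already follows if $\ell<\log q$, so we assume $\ell\ge\log q$. Let
\begin{align}
t=\frac{\sqrt{\ell\log q}}{40},\qquad r=\left\lceil\frac{5t+3}{\log q}\right\rceil,
\end{align}
and let $U$ be the union of the cliques $Q$ with $\delta(Q)<r$. Apply Lemma~\ref{lem:clique} with $\kappa=2$, $\alpha=\frac12$ and $\beta=\sqrt q$. If $S_t\not\subseteq U$, then $\Psi(S_t)\ge q^{r/2}$. By Markov's inequality,
\begin{align}
\Prb(S_t\not\subseteq U)\le e^{5t/2}q^{-r/2}\le e^{-3/2}<\frac14.
\end{align}
The set $U$ consists of at most $2r-1$ cliques, so
\begin{align}
\frac{t|U|}{n}\le\frac t\ell\left(1+\frac{10t+6}{\log q}\right)\le\frac1{40}+\frac1{160}+\frac{3}{20\sqrt{\ell\log q}}<\frac14.
\end{align}
By \eqref{eq:lb}, $\Prb(A\le t)<\frac12$, and hence $v_1\ge\sqrt{\ell\log q}/80$.
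\end{Proof}

\section{Discussion and Remarks}\label{sec:remarks}
In this section, we discuss how sharp Theorem~\ref{thm:main} is, and then relate our results to the networks in \cite{su}.

\subsection{Remarks on the General Bound}

\begin{remark}
Among vertex-transitive networks with at most $n$ nodes, the largest value of $v_1/m_*$ is $\Theta(\log^2n/\log\log n)$, and so is the largest value of $v_1/D$. For the upper bound, insert $K\le2\log n/\log d$ into \eqref{eq:main}, and use that $\log d/\log\log d$ increases for $d\ge16$. For $d<16$, \eqref{eq:ub} gives $v_1\le(d+1)m_*$. For the lower bound, use Theorem~\ref{thm:ccc} with $\ell=3$ and $q=\lfloor(n/3)^{1/3}\rfloor$.
\end{remark}

\begin{remark}
For the clique-connected cycles, $K=\Theta(\log\ell)$. Thus, Theorems~\ref{thm:main} and~\ref{thm:ccc} match up to a constant when $\ell$ is bounded, and they leave a gap of at most $O(\log\log n)$ otherwise. The factor $K$ enters only through the averaging step \eqref{eq:average}, which allows the exponential growth rate of $Z$ to decrease gradually over many time scales. We know of no network for which this factor is needed.
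\end{remark}

\subsection{Remarks on the Hypercube and the Generalized Ring}

\begin{remark}
Although the hypercube itself has age $O(\log n)$ \cite{mm}, the bound $O(\log n\log\log n)$ of \cite{su} cannot be improved from symmetry and the orders of the degree and the diameter alone. To see this, take the Cartesian product of a clique of size $\ell$ with the cube-connected cycles on $\ell2^\ell$ nodes. This network is vertex-transitive, with $n=\ell^22^\ell$, $d=\ell+2\le\log_2n$ and $D\le3\ell+1$. Let $r=\lfloor\ell/2\rfloor$ and $t=r\log\ell/14$, and let $U$ be the union of the cliques with $\delta(Q)<r$. Lemma~\ref{lem:clique} with $q=\ell$, $\kappa=3$, $\alpha=\frac12$ and $\beta=\sqrt\ell$ gives $\Prb(S_t\not\subseteq U)\le e^{7t/2}\ell^{-r/2}=\ell^{-r/4}$. Also, $|U|\le3\cdot2^r\ell$, so $t|U|/n\to0$ as $\ell\to\infty$. By \eqref{eq:lb}, $v_1=\Omega(\log n\log\log n)$. Together with Theorem~\ref{thm:main}, this shows that the largest age of a vertex-transitive network with $d\le\log_2n$ and $D\le3\log_2n$ is $\Omega(\log n\log\log n)$ and $O(\log n\,(\log\log n)^3)$.
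\end{remark}

\begin{remark}
Consider a generalized ring and a ring of cliques with comparable sizes and degrees, where $d\le n/\log^2n$. Both have diameter $\Theta(n/d)$, and both have $|B_m|=\Theta(\min\{md,n\})$ for all $m\ge1$. Yet the first has age $O(\sqrt{n/d})$ \cite{su}, and the second has age $\Theta(\sqrt{n\log d/d})$. Hence, when the degree grows, the orders of the degree and of all ball sizes do not determine the order of the version age.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We bounded the version age of all connected vertex-transitive networks with equal link rates in terms of their degree and ball growth. For $d\ge16$, the age exceeds the radius $m_*$ by a factor of at most $O(K\log^2d/\log\log d)$, where $K\le\log\log n$, and the clique-connected cycles show that only the factor $K$ can possibly be removed. In terms of the size and the degree alone, the age is $O(\log d+\sqrt{n\log d/d})$, and the ring of cliques attains this order. Whether the ratio $v_1/m_*$ is bounded by a polylogarithm of the degree alone remains open.

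\end{document}
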